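# Riccati Feedback at Nearly Linear Cost for a Class of Full-Rank Parabolic Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Summary.** The Riccati matrices of a parabolic optimal control problem with distributed control and observation are dense and not of low rank. We prove that they can nevertheless be computed at nearly the cost of one simulation. We consider uniformly parabolic equations with bounded, time dependent coefficients in any fixed dimension. They are discretized by backward Euler and mass-lumped linear elements on a quasi-uniform mesh, with diagonal control and observation weights. For $\hat m$ nodes and $\hat l$ time steps, all Riccati matrices are obtained in hierarchical form with work $\hat l\hat m$ times a polylogarithmic factor, in polylogarithmic parallel time. The logarithms involve the problem size, the accuracy, the size of the data and the growth of the uncontrolled state. For coercive autonomous problems, the algebraic Riccati equation is solved with work nearly linear in $\hat m$. For a fixed regularization parameter $r$, the control and observation sets are arbitrary. Without terminal cost, the dependence on $1/r$ is also polylogarithmic in two cases: the sets are equal and fixed in time, or one of them is the whole domain, the boundary condition is Dirichlet and the diffusion is Lipschitz in space. An example shows that the underlying rank bound fails for general sets as $r\to0$.

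## 1 Introduction

This paper concerns the cost of computing the optimal *feedback* for a linear-quadratic parabolic control problem. Schaerer, Mathew and Sarkis [16] set the Riccati equation aside as too expensive for large state dimensions. They solve an "all at once" saddle point system instead, using a time-parallel preconditioner. This gives the optimal control for one initial state, whereas the Riccati matrices give it for every state at every time. Written out, these matrices have $\hat l\hat m^2$ entries. We show that, under any one of three hypotheses on the weights, (H1)–(H3) below, they can be computed in compressed form with work nearly linear in $\hat l\hat m$, and in parallel across time.

Most large scale Riccati solvers rely on low rank, which is natural when there are few inputs and outputs [3]. For the heat equation with full control and observation, however, the $j$th eigenvalue of the Riccati operator decays only like $j^{-2/d}$ in dimension $d$. The closest earlier work is that of Grasedyck, Hackbusch and Khoromskij [7], who introduced hierarchical matrices for algebraic Riccati equations. Their approximation theory takes the quadratic term to be of low rank, and their cost estimate presupposes small ranks throughout the iteration. Divide and conquer methods and rank bounds exist for quasiseparable coefficients [10, 14], but the quasiseparable rank of a stiffness matrix grows like $\hat m^{1-1/d}$. Sparse grid methods [9] rely on smoothness of the Riccati kernel. We know of no earlier nearly linear complexity bound that allows general full-rank control and observation weights with $d\ge2$.

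We do not analyze the nonlinear Riccati equation directly. Each Riccati matrix is a block of the inverse of an all at once system, which is linear and local in space and time. We show that, after a polylogarithmic number of linear conditions is imposed on the data, the solution of this system is exponentially small on a cube away from the data. This bounds the ranks of all intermediate matrices in a doubling algorithm.

Several tools are borrowed. Rank bounds of this kind were proved for elliptic inverses in [2] and for parabolic Green's functions in [4]. Conjugation by exponential weights is due to Combes and Thomas [5]. That full control can compensate for limited observation, uniformly in $r$, is known from preconditioning [13]. The composition rule for time intervals is classical [1] and is used for time parallelization in [15]. Truncated iterations with a compressible limit are studied in [8].

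In § 2, we state the problem and the hypotheses. In § 3, we prove the rank bound. In § 4, we describe the algorithm and bound its cost. In § 5, an example shows that the hypotheses cannot simply be dropped.

## 2 The parabolic optimal control problem

Let $\Omega\subset\mathbb R^d$ be a Lipschitz polyhedron with a shape regular, quasi-uniform simplicial mesh of size $h\le1/2$. We use continuous piecewise linear elements, with homogeneous Dirichlet or natural boundary conditions. The $\hat m$ free nodes $x_i$ are assumed to lie in $[0,1)^d$.

A finite element function $v$ is identified with the vector of entries $m_i^{1/2}v(x_i)$, where $m_i$ is the lumped mass. The Euclidean norm $|v|$ is then equivalent to the $L^2$ norm. We write $|v|_S$ for the norm of the entries with $x_i\in S$, and set
$$\|v\|_\beta^2:=\|\nabla v\|_{L^2}^2+\beta^2|v|^2 .$$
For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms.

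Let $\tau=t_f/\hat l$. For $1\le l\le\hat l$, define $A_l$ by
$$(A_lv,w)=\int_\Omega D_l\nabla v\cdot\nabla w+(\mathbf b_l\cdot\nabla v)\,w+\varrho_l\,vw. \tag{1}$$
The coefficients are measurable and bounded by $\gamma\ge1$, and $z^TD_lz\ge\gamma^{-1}|z|^2$. No regularity in $l$ is required. Let $\lambda\ge0$ satisfy $(A_lv,v)\ge-\lambda|v|^2$, assume $\lambda\tau\le1/4$, and put $F_l:=I+\tau A_l$. Given $y_0$, we minimize
$$\frac\tau2\sum_{l=1}^{\hat l}\big(y_l^TQ_ly_l+r|u_l|^2\big)+\frac12y_{\hat l}^TCy_{\hat l}\quad\text{subject to}\quad F_ly_l=y_{l-1}+\tau B_lu_l. \tag{2}$$
The matrices $Q_l$, $C$ and $W_l:=r^{-1}B_lB_l^T$ are assumed *diagonal* and positive semidefinite. A tracking function would only add an affine term to the feedback, so we omit it.

The optimal control is $u_l=-r^{-1}B_l^Tp_l$, where $p_{\hat l+1}=0$ and
$$F_ly_l-y_{l-1}+\tau W_lp_l=0,\qquad F_l^Tp_l-p_{l+1}-(\tau Q_l+\delta_{l,\hat l}C)\,y_l=0. \tag{3}$$
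In feedback form, $p_l=P_{l-1}y_{l-1}$, where $P_{\hat l}=C$ and
$$P_{l-1}=S_l(I+\tau W_lS_l)^{-1},\qquad S_l:=F_l^{-T}(P_l+\tau Q_l)F_l^{-1}. \tag{4}$$

In §§ 3 and 4 we assume one of the following.

* **(H1)** $\|C\|\le\gamma$, and there is a diagonal $\Theta\succeq0$ such that every $Z\in\{Q_l,W_l:1\le l\le\hat l\}$ satisfies
$$\gamma^{-1}(\Theta v,v)\le(Zv,v)\le\gamma(\Theta v,v)+\gamma|v|\,\|v\|_1\quad\text{for all }v.$$
* **(H2)** $I\preceq Q_l\preceq\gamma I$, and the $W_l$ are arbitrary.
* **(H3)** $I\preceq W_l\preceq\gamma I$, and the $Q_l$ are arbitrary.

In (H2) and (H3) we also require that $C=0$, that the boundary condition is Dirichlet, and that each $D_l$ is $\gamma$-Lipschitz in $x$.

*Remark 1.* With $\Theta=0$, (H1) covers arbitrary moving control and observation sets. By the trace inequality $\|v\|^2_{L^2(\partial\Omega)}\le c|v|\,\|v\|_1$, it also covers Neumann boundary control and boundary observation. In these cases $\gamma$ depends on $r$. Multiplying the objective by $s>0$ replaces $(Q_l,W_l,P_l)$ by $(sQ_l,W_l/s,sP_l)$. For $C=0$, the constant $\gamma$ is therefore independent of $r$ in three situations: equal fixed control and observation sets (H1, with $s=r^{-1/2}$), full observation (H2), and full control (H3, with $s=r$).

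Let $\kappa\ge2$ be a given upper bound for
$$h^{-1},\quad t_f,\quad\|Q_l\|,\quad\|W_l\|,\quad\|C\|,\quad\|F_b^{-1}\cdots F_{a+1}^{-1}\|\quad(0\le a<b\le\hat l).$$
The last quantity is at most $e^{2\lambda t_f}$, which is $1$ in the dissipative case $\lambda=0$. Only $\log\kappa$ will enter the ranks and the cost. The generic constant $c$ and the constants in $O(\cdot)$ depend only on $\Omega$, the mesh regularity and $\gamma$.

**Interval matrices.** Consider (3) for $a<l\le b$, with $y_a$ and $p_{b+1}$ prescribed. Its solution satisfies
$$y_b=\Phi_{ab}y_a-Y_{ab}p_{b+1},\qquad p_{a+1}=P_{ab}y_a+\Phi_{ab}^Tp_{b+1}, \tag{5}$$
with $Y_{ab},P_{ab}\succeq0$, and $P_a=P_{a\hat l}$. To see this, eliminate the common variables from two consecutive relations of the form (5). The result has the same form, with
$$\begin{aligned}X&:=(I+Y_1P_2)^{-1},&\Phi&=\Phi_2X\Phi_1,\\ Y&=Y_2+\Phi_2XY_1\Phi_2^T,\quad&P&=P_1+\Phi_1^TP_2X\Phi_1.\end{aligned} \tag{6}$$
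Here the subscripts $1$ and $2$ refer to the earlier and the later relation, and $XY_1$ and $P_2X$ are symmetric positive semidefinite. Finally, a single step is the composition of the two triples
$$(\Phi_1,Y_1,P_1)=(F_l^{-1},\ \tau F_l^{-1}W_lF_l^{-T},\ 0),\qquad(\Phi_2,Y_2,P_2)=(I,\ 0,\ \tau Q_l+\delta_{l,\hat l}C). \tag{7}$$

**Hierarchical matrices.** Consider the half-open dyadic subcubes of $[0,1)^d$ of side $2^{-i}$, for levels $0\le i\le J:=\lceil\log_2h^{-1}\rceil$. Two cubes of the same level are *separated* if their closures are disjoint. A pair $(\sigma,\sigma')$ is *admissible* if the cubes are separated and their parents are not.

The admissible pairs, together with the non-separated pairs of level $J$, partition any $\hat m\times\hat m$ matrix into blocks. Blocks of the second kind have size $O(1)$, and each cube occurs in $O(1)$ pairs. Let $\mathcal H(k)$, $k\ge1$, be the set of matrices whose admissible blocks have rank at most $k$. With its blocks in factored form, such a matrix is stored and applied to a vector at cost $O(kJ\hat m)$.

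## 3 Hierarchical rank of the Riccati matrices

The first lemma collects the properties of the spatial discretization that we need. A continuous function acts on vectors as the diagonal matrix of its nodal values.

**Lemma 1.** *Let $A$ be $A_l$ or $A_l^T$.*

*(i) $(Av,v)\ge c^{-1}\|\nabla v\|_{L^2}^2-c|v|^2$ and $|(Av,w)|\le c\|v\|_1\|w\|_1$.*

*(ii) Let $1\le\beta\le1/h$, and let $\psi\in C^2(\mathbb R^d)$ satisfy $|\nabla\psi|\le\beta$ and $|\nabla^2\psi|\le\beta^2$. Then*
$$|((e^{\psi}Ae^{-\psi}-A)v,w)|\le c\beta\|v\|_\beta|w|+c\beta|v|\,\|w\|_\beta. \tag{8}$$
*Under (H2) or (H3), either term on the right suffices by itself.*

*(iii) For a cube $S$ of side $H$ and $0<\delta\le H$, there is a subspace of codimension at most $c(H/\delta)^d$ on which $|v|_S\le\delta\|v\|_1$.*

*Proof.* Part (i) follows from (1).

For (ii), use the element matrices $a^K_{ij}$ and the nodal values to write the expression as
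$$\sum_K\sum_{i,j}a^K_{ij}\,(e^{\psi_i-\psi_j}-1)\,w_iv_j .$$
The lower order terms have entries $O(h^{d-1})$ and contribute $O(\beta|v||w|)$. From now on $a^K$ denotes the diffusion part. Its entries are $O(h^{d-2})$, and its row and column sums vanish. Replacing $e^{\psi_i-\psi_j}-1$ by $\psi_i-\psi_j$ costs $O(\beta^2|v||w|)$. On each element, subtract a constant from $\psi$ so that $|\psi_i|\le\beta h$. There remains $T_1-T_2$, where
$$T_1=\sum_K\sum_{i,j}a^K_{ij}\psi_iw_iv_j,\qquad T_2=\sum_K\sum_{i,j}a^K_{ij}w_i\psi_jv_j .$$
We may subtract the element mean $\bar v_K$ from $v_j$ in $T_1$, and $\bar w_K$ from $w_i$ in $T_2$. Hence $|T_1|\le c\beta\|\nabla v\|_{L^2}|w|$ and $|T_2|\le c\beta|v|\,\|\nabla w\|_{L^2}$, which proves (8).

Now assume (H2) or (H3). Let $D$ be $D_l$ or $D_l^T$, as appropriate, and let $I_h$ be nodal interpolation. By the interpolation and inverse estimates,
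$$T_2=\sum_K\bar v_K\int_KD\nabla I_h\psi\cdot\nabla w+O(\beta\|v\|_\beta|w|)=\int_\Omega v\,D\nabla\psi\cdot\nabla w+O(\beta\|v\|_\beta|w|).$$
Since $w$ vanishes on $\partial\Omega$ and $D$ is Lipschitz, the last integral equals $-\int_\Omega w\operatorname{div}(vD\nabla\psi)=O(\beta\|v\|_\beta|w|)$. So the first term of (8) suffices. Applying this to $A^T$ and $-\psi$ shows that the second term suffices as well.

For (iii) with $\delta\le h$, require $v$ to vanish at the nodes in $S$. For $\delta>h$, let $\mathcal E:H^1(\Omega)\to H^1(\mathbb R^d)$ be a bounded linear extension. Then $|v|_S\le c\|\mathcal Ev\|_{L^2(S')}$, where $S'$ is the concentric cube of side $3H$. Divide $S'$ into $O((H/\delta)^d)$ cubes whose side is a small fixed fraction of $\delta$. Require $\mathcal Ev$ to have mean zero on each, and apply Poincaré's inequality. $\square$

Next we introduce a variant of (3) with one weakened link in time. Fix $0\le a\le j\le b\le\hat l$ with $a<b$. Let $\theta_j\in[0,1]$, and let $\theta_l=1$ for $l\ne j$. For $a<l\le b$, with $y_a=p_{b+1}=0$, consider
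$$\begin{aligned}F_ly_l-\theta_{l-1}y_{l-1}+\tau W_lp_l&=\delta_{l,j+1}f,\\ F_l^Tp_l-\theta_lp_{l+1}-(\tau Q_l+\delta_{l,\hat l}C)y_l&=\delta_{l,j}\,g.\end{aligned} \tag{9}$$
For sequences, write $\langle v,w\rangle:=\tau\sum_{a<l\le b}(v_l,w_l)$. Terms containing $C$ are absent when $b<\hat l$.

**Lemma 2.** *System (9) has a unique solution, and $|y_l|,|p_l|\le5\kappa^4(|f|+|g|)$ for all $l$.*

*Proof.* Let $N:=\max_l\max(|y_l|,|p_l|)$ and $\Delta:=|f|+|g|$. Test the first equation with $p_l$ and the second with $y_l$, sum over $l$, and subtract:
$$E:=\langle Qy,y\rangle+\langle Wp,p\rangle+(Cy_{\hat l},y_{\hat l})=(f,p_{j+1})-(g,y_j)\le\Delta N.$$
Variation of constants in each equation, with the Cauchy–Schwarz inequality, gives $N\le\kappa(\Delta+2\kappa E^{1/2})$. Thus $N\le\kappa\Delta+N/2+2\kappa^4\Delta$, and the bound follows. It implies uniqueness, and hence existence. $\square$

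The next lemma is the main estimate.

**Lemma 3.** *Let $\sigma,\sigma'$ be separated cubes, $\Lambda\ge1$ and $a<l_*\le b$. Among the pairs $(f,g)$ supported in $\sigma'$, there is a subspace of codimension at most $c\Lambda^{d+1}$ on which the solution of (9) satisfies*
$$|y_{l_*}|_\sigma+|p_{l_*}|_\sigma\le\kappa^ce^{-\Lambda}(|f|+|g|).$$

*Proof.* Reversing time and replacing $(y,p)$ by $(p,-y)$ changes $(A_l,Q_l,W_l)$ into $(A_l^T,W_l,Q_l)$. Since Lemma 1 covers transposes, it suffices to treat (H1) and (H2). Under (H2) put $\Theta=0$.

*Step 1: the weight.* Let $H$ be the side of $\sigma$, and let $\sigma^+$ be the concentric open cube of side $3H$, which is disjoint from $\sigma'$. Choose a $C^2$ function $0\le\chi\le1$, equal to one on $\sigma$ and zero outside $\sigma^+$, with $|\nabla\chi|\le c_0/H$ and $|\nabla^2\chi|\le c_0^2/H^2$, where $c_0\ge1$. Put $\beta:=c_0\Lambda/H\ge1$.

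If $\beta h>1$, then $\sigma$ contains $O(\Lambda^d)$ nodes, and we simply require $y_{l_*}$ and $p_{l_*}$ to vanish there. So let $\beta h\le1$, and define
$$n:=\lceil1/(\beta^2\tau)\rceil,\qquad\psi_l:=\max\{\Lambda-|l-l_*|/n,\,0\}\,\chi .$$
Each $\psi_l$ satisfies the assumptions of Lemma 1(ii), and $|\psi_l-\psi_{l-1}|\le\min(1,\beta^2\tau)$. The weight vanishes outside the cylinder $\Gamma:=\sigma^+\times\{l:|l-l_*|<\Lambda n\}$, and $\psi_{l_*}=\Lambda$ on $\sigma$.

Put $\tilde y_l:=e^{\psi_l}y_l$ and $\tilde p_l:=e^{\psi_l}p_l$, and define
$$[v]_0^2:=\beta^2\langle v,v\rangle,\qquad[v]_1^2:=\tau\sum_l\|v_l\|_\beta^2+\langle\Theta v,v\rangle,\qquad[v]_\infty:=\max_l|v_l|.$$
Note that $[v]_0\le[v]_1$. Normalize $|f|+|g|=1$. By Lemma 2,
$$U:=1+[y]_\infty+[p]_\infty+[y]_0+[p]_0\le\kappa^c.$$
It suffices to prove $[\tilde y]_\infty+[\tilde p]_\infty\le\kappa^c$ under $O(\Lambda^{d+1})$ homogeneous linear conditions on $(\tilde y,\tilde p)$, since these are linear conditions on $(f,g)$.

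*Step 2: weighted estimates.* The weight commutes with $Q_l$, $W_l$ and $C$, and it does not change $f$ or $g$. Hence $(\tilde y,\tilde p)$ solves (9) with additional right-hand sides $\tau\xi_l$ and $\tau\eta_l$, where
$$\begin{aligned}\xi_l&=(A_l-e^{\psi_l}A_le^{-\psi_l})\tilde y_l+\tau^{-1}\theta_{l-1}(e^{\psi_l-\psi_{l-1}}-1)\tilde y_{l-1},\\ \eta_l&=(A_l^T-e^{\psi_l}A_l^Te^{-\psi_l})\tilde p_l+\tau^{-1}\theta_l(e^{\psi_l-\psi_{l+1}}-1)\tilde p_{l+1}.\end{aligned}$$
By (8) and $|e^{\psi_l-\psi_{l\pm1}}-1|\le2\beta^2\tau$, every sequence $w$ satisfies
$$\tau\sum_l|(\xi_l,w_l)|\le c[\tilde y]_1[w]_0+c[\tilde y]_0[w]_1, \tag{10}$$
and likewise with $\eta$ and $\tilde p$. Under (H2), either term suffices.

The identity in the proof of Lemma 2 now gives
$$\langle Q\tilde y,\tilde y\rangle+\langle W\tilde p,\tilde p\rangle\le|\langle\xi,\tilde p\rangle|+|\langle\eta,\tilde y\rangle|+U^2. \tag{11}$$
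The terms containing $f$ and $g$ are bounded by $U$, because $\psi_l=0$ on $\sigma'$.

Next test the first equation with $\tilde y_l$ and sum up to an arbitrary index. Use
$$(\tilde y_l-\theta_{l-1}\tilde y_{l-1},\tilde y_l)\ge\tfrac12|\tilde y_l|^2-\tfrac12|\tilde y_{l-1}|^2,$$
together with Lemma 1(i) and (10). Treat the second equation in the same way, backward in time. This yields
$$[\tilde y]_\infty^2+[\tilde y]_1^2\le c\Big([\tilde y]_0[\tilde y]_1+\langle\Theta\tilde y,\tilde y\rangle+\tau\sum_l|(W_l\tilde p_l,\tilde y_l)|+U^2\Big), \tag{12}$$
$$[\tilde p]_\infty^2+[\tilde p]_1^2\le c\Big([\tilde p]_0[\tilde p]_1+\langle\Theta\tilde p,\tilde p\rangle+\tau\sum_l|(Q_l\tilde y_l,\tilde p_l)|+\|C\|^2[\tilde y]_\infty^2+U^2\Big). \tag{13}$$

*Step 3: the linear conditions.* Let $0<\alpha\le1$. We construct $O(\alpha^{-d-2}\Lambda^{d+1})$ linear conditions with the following property. If a sequence $v$ satisfies them, and if for some $R$
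$$[v]_1\le R,\qquad\Big|\sum_{a+1<l\le b,\ l\ne j+1}(v_l-v_{l-1},w_l)\Big|\le R\,[w]_1\quad\text{for all }w, \tag{14}$$
then the restriction of $v$ to $\Gamma$ satisfies $[1_\Gamma v]_0\le2\alpha R$.

Let $\nu:=\lceil\alpha^2/(\beta^2\tau)\rceil$, so that $n\le2\nu/\alpha^2$. Divide the time indices of $\Gamma$ that lie in $(a,b]$ into $O(\Lambda/\alpha^2)$ groups of at most $\nu$ consecutive indices, with no group containing both $j$ and $j+1$. For each group $G$, require the mean $\bar v_G$ to lie in the subspace of Lemma 1(iii) for $S=\sigma^+$ and $\delta=\alpha/\beta$. This imposes $O((\Lambda/\alpha)^d)$ conditions per group, and it gives
$$\beta^2\tau\sum_G|G|\,|\bar v_G|_{\sigma^+}^2\le\alpha^2[v]_1^2\le\alpha^2R^2.$$

For $i\in G$ put $w_i:=\sum_{l\in G,\,l\ge i}(v_l-\bar v_G)$, and put $w_i:=0$ outside the groups. Then $w$ vanishes at the first index of each group, and $[w]_1\le(\nu-1)[v]_1$ by the Cauchy–Schwarz inequality. Summation by parts and (14) give
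$$\beta^2\tau\sum_G\sum_{l\in G}|v_l-\bar v_G|^2=\beta^2\tau\sum_i(v_i-v_{i-1},w_i)\le\beta^2\tau(\nu-1)R^2\le\alpha^2R^2.$$
Adding the two estimates proves the claim.

*Step 4: the case (H1).* Write $N_i:=[\tilde y]_i+[\tilde p]_i$ for $i=0,1,\infty$. By (10), (11) and the lower bound in (H1),
$$\langle\Theta\tilde y,\tilde y\rangle+\langle\Theta\tilde p,\tilde p\rangle\le c(N_0N_1+U^2).$$
The upper bound in (H1) gives, for $Z=Q$ or $Z=W$,
$$\langle Zv,v\rangle\le\gamma\big(\langle\Theta v,v\rangle+[v]_0[v]_1\big)\le2\gamma[v]_1^2. \tag{15}$$
By the Cauchy–Schwarz inequality, the coupling sums in (12) and (13) are therefore at most $c(N_0N_1+U^2)$. Hence $N_\infty+N_1\le c(N_0+U)$.

By the equations, Lemma 1(i), (10) and (15), both $\tilde y$ and $\tilde p$ satisfy (14) with $R=cN_1$. Impose the conditions of Step 3 on both. Outside $\Gamma$ they equal $y$ and $p$, so $N_0\le c\alpha N_1+U$. For a small fixed $\alpha$, we conclude that $N_\infty\le cU$.

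*Step 5: the case (H2).* By (11) and the one-term forms of (10),
$$\beta^{-2}[\tilde y]_0^2\le c[\tilde y]_0[\tilde p]_1+U^2,\qquad\text{so}\qquad[\tilde y]_0\le c\beta^2([\tilde p]_1+U).$$
Here the term $\langle W\tilde p,\tilde p\rangle$ was discarded because of its sign, so the size of $W$ plays no role. It follows that
$$\tau\sum_l|(Q_l\tilde y_l,w_l)|\le c([\tilde p]_1+U)[w]_0\quad\text{for all }w.$$
Thus (13) gives $[\tilde p]_\infty+[\tilde p]_1\le c([\tilde p]_0+U)$, and $\tilde p$ satisfies (14) with $R=c([\tilde p]_1+U)$.

Impose the conditions of Step 3 on $\tilde p$, with a small fixed $\alpha$. As in Step 4, $[\tilde p]_\infty+[\tilde p]_1\le cU$. Then $[\tilde y]_0\le c\beta^2U\le\kappa^c$. Finally, (12) and $\|W_l\|\le\kappa$ give $[\tilde y]_\infty\le\kappa^c$. $\square$

**Theorem 1.** *In the setting of § 2, assume (H1), (H2) or (H3). For $0<\delta<1$ there is*
$$k\le c\log^{d+1}(\kappa/\delta)$$
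*such that each of the matrices*
$$\Phi_{ab},\quad Y_{ab},\quad P_{ab}\quad(a<b),\qquad(I+\theta Y_{aj}P_{jb})^{-1}\quad(a<j<b,\ 0\le\theta\le1)$$
*has norm at most $\kappa^c$ and lies within Frobenius distance $\delta$ of $\mathcal H(k)$. In particular, this holds for every Riccati matrix $P_l$. The bounds do not depend on $\tau$.*

*Proof.* Each matrix is a solution map of (9).

* For $j=a$ and $g=0$, we have $y_b=\Phi_{ab}f$ and $p_{a+1}=P_{ab}f$.
* For $j=b$ and $f=0$, we have $y_b=-Y_{ab}g$.
* For $a<j<b$, $g=0$ and $\theta_j=\sqrt\theta$, relation (5) gives $y_j=-\theta_jY_{aj}p_{j+1}$ and $p_{j+1}=P_{jb}(\theta_jy_j+f)$. Hence $\theta_jy_j+f=(I+\theta Y_{aj}P_{jb})^{-1}f$.

Lemma 2 gives the norm bounds. By Lemma 3 and the min-max principle, the $(k+1)$st singular value of each admissible block is at most $\kappa^ce^{-\Lambda}$, for some $k\le c\Lambda^{d+1}$. Truncating all these blocks gives a Frobenius error of at most $\hat m\kappa^ce^{-\Lambda}$. Since $\hat m\le\kappa^c$, it suffices to take $\Lambda=c\log(\kappa/\delta)$. $\square$

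## 4 Time-parallel algorithm for $P_l$

We count operations in exact arithmetic. As is customary, a singular value decomposition of order $k$ is charged $O(k^3)$ operations. *Depth* means the number of parallel steps.

Let $T_k$ replace each admissible block by a best approximation of rank $k$. This is a best approximation from $\mathcal H(k)$ in the Frobenius norm. So if $X$ is within distance $\delta$ of $\mathcal H(k)$, then for every $\tilde X$,
$$\|T_k\tilde X-X\|_F\le2\|\tilde X-X\|_F+\delta. \tag{16}$$

Products of two hierarchical matrices are treated in [6]. We also need the rank of a long product to grow only polynomially with the number of factors.

**Lemma 4.** *If $X_1,\dots,X_n\in\mathcal H(k)$, then $X_1\cdots X_n\in\mathcal H(ckn^{d+1}J)$. The product, any linear combination of the $X_i$, and their truncations can be computed with work $O(\hat m(nkJ)^{q})$ and depth $O((nkJ)^{q})$, where $q$ depends only on $d$.*

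*Proof.* Fix an admissible pair $(\sigma,\sigma')$ of level $i$ and side $H$, and let $i':=i+\lceil\log_24n\rceil$. If $i'>J$, then $\sigma$ has $O(n^d)$ nodes and the rank bound is trivial.

Otherwise write $X_s=N_s+R_s$, where $R_s$ consists of the admissible blocks of levels less than $i'$. Then $N_s$ couples only nodes at distance less than $H/n$ in the maximum norm. We have
$$X_1\cdots X_n=N_1\cdots N_n+\sum_{s=1}^nN_1\cdots N_{s-1}R_sX_{s+1}\cdots X_n.$$
The first term vanishes on $\sigma\times\sigma'$. In the $s$th summand, the rows in $\sigma$ involve only the rows of $R_s$ in the concentric cube of side $3H$. These rows meet $O(n^d+J)$ blocks of $R_s$, each of rank at most $k$. This proves the rank bound.

For the cost, consider two factors, with all blocks in factored form $UV^T$. Multiply each level $i$ block of $X_1$ by the part of $X_2$ on levels $\ge i$. Multiply the part of $X_1$ on levels $>i$ by each level $i$ block of $X_2$. These terms sum to $X_1X_2$. Each has rank $O(k)$ and involves only nodes within distance $O(2^{-i})$ of its block. They are computed independently, with total work $O(\hat mk^2J^2)$.

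A term of level $i$ can meet a block of level $i''$ only if $i\le i''+O(1)$. Each block of the partition therefore meets $O(J)$ terms. Concatenate their factors, and reduce to the exact rank by two QR factorizations and a small singular value decomposition. All of this has depth polynomial in $kJ$. Sums and truncations are handled by the same reduction. For $n$ factors, multiply successively; the rank bound applies to every partial product. $\square$

**The algorithm** has two parts.

1. For all $l$ in parallel, compute $F_l^{-1}$ and compose the two triples (7) by (6).
2. Compute all triples $(\Phi_{a\hat l},Y_{a\hat l},P_{a\hat l})$ by the parallel prefix scheme [11]: compose adjacent pairs, recurse, and fill in the remaining suffixes. This takes $O(\hat l)$ compositions in $O(\log2\hat l)$ layers. Every intermediate triple belongs to an interval.

Each inverse required has the form $(I+Z)^{-1}$, with $Z=\tau A_l$ or $Z=Y_1P_2$, and $\|Z\|\le\kappa^c$. Put $X_\theta:=(I+\theta Z)^{-1}$. We start from $\theta=2^{-s}$, with $s=O(\log\kappa)$ chosen so that $\theta\|Z\|\le1/4$, and use the Neumann series there. We then double $\theta$ until $\theta=1$, using
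$$X_{2\theta}=X_\theta(2I-X_\theta)^{-1}=\sum_{i\ge1}2^{-i}X_\theta^i. \tag{17}$$
Every series is cut off after $n$ terms.

A *stage* is the evaluation of one such finite series, or of one of the formulas for $\Phi,Y,P$ in (6), followed by $T_k$. Within a stage, all arithmetic is done exactly by Lemma 4.

**Theorem 2.** *In the setting of § 2, assume (H1), (H2) or (H3). Let $0<\epsilon<1$ and $L:=\log(\kappa\hat l/\epsilon)$. For suitable $k$ and $n$, the algorithm produces matrices $\tilde P_l\in\mathcal H(c\log^{d+1}(\kappa/\epsilon))$ such that*
$$\|\tilde P_l-P_l\|\le\epsilon,\qquad0\le l<\hat l,$$
*with work $O(\hat l\hat mL^{q})$ and depth $O(L^{q})$. The exponent $q$ depends only on $d$. If $A_l,Q_l,W_l$ do not depend on $l$, then any single $\tilde P_l$ costs $O(\hat mL^q)$.*

*Proof.* Let $\delta$ be a working accuracy, and take $k=O(\log^{d+1}(\kappa/\delta))$ and $n=O(\log(\kappa/\delta))$ with sufficiently large constants. The sparse input matrices belong to $\mathcal H(c)$.

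We first check that the exact matrix approximated by each stage is within $\delta$ of $\mathcal H(k)$. Theorem 1 covers the interval triples and the $X_\theta$ of part 2. The matrix $(I+\theta\tau A_l)^{-1}$ is the matrix $\Phi$ of one step of length $\theta\tau$ with zero weights, so it is also covered.

It remains to consider $X_\theta=(I+\theta Y_1P_2)^{-1}$ for the triples (7). Multiply $W_l$ by $\theta'$ and $(Q_l,C)$ by $\theta''$, where $(\theta',\theta'')$ is $(\sqrt\theta,\sqrt\theta)$, $(\theta,1)$ or $(1,\theta)$ under (H1), (H2) or (H3), respectively. This preserves the hypothesis. The matrix $Y$ of the modified step is $Y'=\theta'X_\theta Y_1$, and $X_\theta=I-\theta''Y'P_2$. Since $P_2$ is diagonal with norm at most $\kappa^c$, Theorem 1 for $Y'$ gives the claim.

Next we bound the powers in (17). For $Z=\tau A_l$ we have $\|X_\theta\|\le4/3$. For $Z=Y_1P_2$,
$$X_\theta^i=I-\theta Y_1P_2^{1/2}\,\phi_i(\theta P_2^{1/2}Y_1P_2^{1/2})\,P_2^{1/2},\qquad\phi_i(z):=\frac{1-(1+z)^{-i}}z,$$
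and $0\le\phi_i\le i$ on $[0,\infty)$. In both cases, $\|X_\theta^i\|\le M(3/2)^i$ for all $i\ge0$, with $M\le\kappa^c$. Hence the tail of (17) has Frobenius norm at most $\delta$.

Suppose $\|\tilde X-X_\theta\|_F\le\Delta\le1/(8M)$. Expanding in powers of $\tilde X-X_\theta$ gives
$$\sum_{i\ge1}2^{-i}\|\tilde X^i-X_\theta^i\|_F\le M\sum_{i\ge1}2^{-i}\big((\tfrac32+M\Delta)^i-(\tfrac32)^i\big)\le cM^2\Delta.$$
The Neumann series obeys estimates of the same kind, as do the formulas of fixed degree in (6). Together with (16), this shows that there is a constant $c_1$ such that a stage whose inputs have errors at most $\Delta\le\kappa^{-c_1}$ has output error at most $\kappa^{c_1}(\Delta+\delta)$.

Every chain of dependent stages has length at most $S=O(\log\kappa\,\log2\hat l)$. Choose $\delta=(\epsilon/3)(2\kappa^{c_1})^{-S-1}$. By induction, all errors stay below $\kappa^{-c_1}\epsilon/3$. By (16) and Theorem 1, a final truncation gives the stated rank and accuracy.

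Since $\log(\kappa/\delta)=O(L^3)$, the numbers $k$, $n$ and $J$ are polynomial in $L$. There are $O(\hat l\log\kappa)$ stages, so Lemma 4 gives the work and the depth. For constant data, any one interval is obtained by repeated doubling with $O(\log2\hat l)$ compositions. $\square$

We turn to the algebraic Riccati equation
$$A^TP+PA+PWP=Q. \tag{18}$$
Let $y_0^TP(t)y_0$ be the minimum of $\int_0^t(y^TQy+r|u|^2)$ subject to $\dot y=-Ay+Bu$ and $y(0)=y_0$. If $P(t)$ has a limit $P_\infty$, then $P_\infty$ is the minimal positive semidefinite solution of (18). For a stabilizable and detectable system the limit exists and is the stabilizing solution [12].

**Theorem 3.** *Let $A,Q,W$ be time independent data as in § 2 that satisfy (H1), (H2) or (H3), with $C=0$. Suppose $\omega>0$ and $\mu\ge1$ are given such that either*

*(i) $(Av,v)\ge\omega|v|^2$ for all $v$, in which case we take $\lambda=0$; or*

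*(ii) $P_\infty$ exists and $\|P(t)-P_\infty\|\le\mu e^{-\omega t}$ for all $t$.*

*Let $\kappa_0:=h^{-1}+\|Q\|+\|W\|+\mu+\omega^{-1}$, $0<\epsilon<1$ and $L:=(1+\lambda/\omega)\log(\kappa_0/\epsilon)$. Then a matrix in $\mathcal H(cL^{d+1})$ within spectral distance $\epsilon$ of $P_\infty$ can be computed with work $O(\hat mL^q)$ and depth $O(L^q)$, where $q$ depends only on $d$.*

*Proof.* We first choose $t_f$ such that $\|P(t_f)-P_\infty\|\le\epsilon/2$. In case (ii), take $t_f=\omega^{-1}\log(2\mu/\epsilon)$.

In case (i), the zero control shows that $\|P(t)\|\le\|Q\|/(2\omega)$, so the monotone limit exists. Consider the optimal pair on $(0,t_f)$ with $|y_0|=1$. We have
$$\frac d{dt}|y|^2\le-\omega|y|^2+\frac{|Bu|^2}\omega,\qquad\int_0^{t_f}|Bu|^2\le\frac{\|W\|\|Q\|}{2\omega},$$
and therefore $\int_0^{t_f}|y|^2\le\kappa_0^5$. Switch the control off at a time when $|y|^2\le\kappa_0^5/t_f$. The resulting control on $(0,\infty)$ shows that $0\preceq P_\infty-P(t_f)\preceq(\kappa_0^7/t_f)I$. Take $t_f=2\kappa_0^7/\epsilon$.

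In both cases, $\kappa:=\kappa_0+t_f+e^{2\lambda t_f}$ is a valid bound for all small $\tau$, and $\log\kappa=O(L)$. Let
$$\mathcal M:=\begin{bmatrix}-A&-W\\-Q&A^T\end{bmatrix},\qquad t_0:=2^{-s}t_f,\qquad G:=e^{t_0\mathcal M},$$
with $s=O(\log\kappa)$ chosen so that $t_0\|\mathcal M\|\le1/8$. Then $\|G-I\|\le1/4$. The continuous optimality system on an interval of length $t_0$ has the triple
$$\Phi=G_{22}^{-T},\qquad Y=-G_{12}G_{22}^{-1},\qquad P=-G_{22}^{-1}G_{21}.$$
Taylor and Neumann series with $n=O(\log(\kappa/\delta))$ terms give this triple to accuracy $\delta$, as sparse matrices with $O(n^{2d})$ entries per row. After $s$ doublings by (6) we obtain $P(t_f)$.

For fixed $h$, equation (3) maps $(y_{l-1},p_l)$ to $(y_l,p_{l+1})$ by a matrix $I+\tau\mathcal M+O(\tau^2)$. Hence the discrete triples of length $t_0$ converge to the continuous one as $\tau\to0$. By (6), so do those of the doubled intervals. Theorem 1 is uniform in $\tau$ and $\mathcal H(k)$ is closed, so its conclusions hold for the continuous triples and their matrices $X_\theta$. The error and cost analysis of Theorem 2 now applies unchanged. $\square$

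*Remark 2.* With time reversed and $A_l$ transposed, (4) is the covariance recursion of the Kalman filter, with process noise covariance $\tau Q_l$ and measurement precision $\tau W_l$. Lemma 1 covers transposes, so Theorem 2 applies to it. Hypothesis (H2) then corresponds to spatially white noise, a known initial state, and nodal sensors of arbitrary position and precision.

*Remark 3.* These are asymptotic results for the discretized problems. The exponent $q$ given by the proof is large, and the constants deteriorate with the contrast of the diffusion and the size of the convection. We have not tested the algorithm numerically.

## 5 An example with large ranks

The next theorem shows that the rank bound of Theorem 1, with a constant independent of $r$, cannot hold for all pairs of control and observation sets.

**Theorem 4.** *Let $n\ge16$ be a power of two, and let $A$ be the five-point Dirichlet Laplacian on the unit square with spacing $1/n$. Take $t_f=1$, $\tau=n^{-2}$, $r=10^{-5}n^{-6}$ and $C=0$. There are time independent diagonal matrices $Q$ and $rW$ with entries in $\{0,1\}$ such that*
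$$\|\tilde P-P_0\|\ge\tfrac15\|P_0\|\qquad\text{for all }\tilde P\in\mathcal H(k)\text{ with }k<n/16 .$$

*Proof.* Index the nodes by $(i,j)$, $1\le i,j<n$, and call row $j$ a *wire* if $j\equiv2\pmod4$. On a wire, nodes with odd $i$ are observed but not controlled, and nodes with even $i$ are controlled but not observed. All other nodes are both observed and controlled.

Let $s_j$ be the unit vector supported on row $j$ with entries $\sqrt{2/n}\,\sin(\pi i/2)$. It is supported on observed nodes. For a wire $j$, we have $B^Ts_j=0$ and $Fs_j=5s_j-s_{j-1}-s_{j+1}$. Whatever the control, the numbers $\xi_{l,j}:=(y_l,s_j)$ therefore satisfy
$$5\xi_{l,j}-\xi_{l,j-1}-\xi_{l,j+1}=\xi_{l-1,j}. \tag{19}$$
Let $\rho$ be the minimum of $\tau\sum_{l\ge1}(\xi_{l,j-1}^2+\xi_{l,j}^2+\xi_{l,j+1}^2)$ subject to (19) and $\xi_{0,j}=1$. Then $\tau/27\le\rho\le\tau/2$. Different wires involve disjoint triples of rows, so Bessel's inequality gives
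$$P_0\succeq P_*:=\rho\sum_{\text{wires }j}s_js_j^T.$$

For the reverse bound, let $|y_0|=1$. On each wire take the minimizing sequences for the initial value $(y_0,s_j)$, and set $\xi_{l,j}=0$ on the rows not involved. For $l\ge1$ put
$$y_l:=\sum_j\xi_{l,j}s_j+\delta_{l,1}z,$$
where $z$ is supported on the unobserved nodes. The state equation holds at all uncontrolled nodes provided that, on each wire $j$,
$$z_{i-1}+z_{i+1}=(\xi_{0,j}s_j-y_0)_i\quad(i\text{ odd}),\qquad z_0=z_n=0.$$
The right-hand side is orthogonal to $s_j$, so forward substitution solves these equations, with $|z|\le n/2$. The control is chosen to satisfy the state equation at the other nodes.

The state cost is $\tau\sum_ly_l^TQy_l=y_0^TP_*y_0$. Since $\|F\|\le9$ and $\sum_{l\ge0}|y_l|^2\le n^2$, the control cost is
$$\frac r\tau\sum_l|Fy_l-y_{l-1}|^2\le100\,rn^4\le0.027\rho.$$
Thus $\|P_0-P_*\|\le0.027\rho$.

The pair $\sigma=[0,\frac14)^2$, $\sigma'=[\frac12,\frac34)\times[0,\frac14)$ is admissible, and $n/16$ wires cross both cubes. The corresponding block of $P_*$ has $n/16$ singular values equal to $\rho/4$. Hence every $\tilde P\in\mathcal H(k)$ with $k<n/16$ has error at least $0.223\rho$, whereas $\|P_0\|\le1.027\rho$. $\square$

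In this example $\log\kappa=O(\log\hat m)$, yet a fixed relative accuracy requires rank at least of order $\sqrt{\hat m}$. We do not know whether the Lipschitz assumption in (H2) and (H3) can be removed.
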